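\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\PP}{\mathbb{P}}
\DeclareMathOperator{\Reg}{\mathsf{Reg}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hmu}{\hat\mu}
\newcommand{\hDelta}{\widehat\Delta}

\title{Maillard Sampling: A Short Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bian and Jun (2022) proved a finite-time regret bound for Maillard sampling (MS), a randomized algorithm for the $K$-armed bandit problem with sub-Gaussian rewards.
We give a one-page proof that consists of one inequality between sampling probabilities and one lemma.
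The lemma follows by rounding a number up to an integer and applying the definition of a sub-Gaussian variable.
No tail bound, peeling, or maximal inequality is needed.
The resulting bound is also stronger: its constants are explicit, and its lower-order term has no logarithm.
It therefore gives the $\sqrt{KT\ln K}$ minimax bound for MS itself, and the same proof covers the variant MS$^+$.
\end{abstract}

\section{INTRODUCTION}

In the $K$-armed bandit problem \citep{ls20}, each arm $a\in[K]:=\{1,\dots,K\}$, $K\ge2$, has a reward distribution $\nu_a$ with unknown mean $\mu_a$.
In round $t$, the learner pulls an arm $I_t$ and observes a fresh draw from $\nu_{I_t}$.
We assume that the rewards are $\sigma^2$-sub-Gaussian for a known $\sigma>0$: if $y\sim\nu_a$, then $\EE e^{\lambda(y-\mu_a)}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb{R}$.
The regret after $T$ rounds is
\[
  \Reg_T=\sum_{t=1}^T\Big(\max_{a\in[K]}\mu_a-\mu_{I_t}\Big).
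\]

Maillard sampling (MS) \citep{maillard13} pulls arm $a$ with probability proportional to $\exp(-N_a\hDelta_a^2/(2\sigma^2))$, where $N_a$ is its number of pulls so far and $\hDelta_a$ is its empirical gap.
These probabilities are explicit, which makes the logged data convenient for off-policy evaluation.
The main theorem of \citet{bj22} is a finite-time bound showing that MS is asymptotically optimal and sub-UCB (see Section~\ref{sec:prelim}).

The difficulty in that theorem comes from rounds in which the best arm is underestimated.
If its empirical mean is $z$ standard errors below the largest one, its weight is $e^{-z^2/2}$, and a suboptimal arm can be pulled about $e^{z^2/2}$ times before the best arm is tried again.
This cost grows at the same rate as the sub-Gaussian tail decays.
Bian and Jun control the near-cancellation by peeling the range of the error and applying a tail bound to each slice.
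They then cut the resulting series at a tuned index and estimate its two parts separately.
The calculation leaves an extra logarithm, and they designed a second algorithm, MS$^+$, to avoid it.

We replace this calculation with the elementary inequality
\[
  \one\{z>0\}\,e^{z^2/2}\le\sqrt e\,\sum_{j=1}^\infty e^{jz-j^2/2},
\]
which holds because the term $j=\lceil z\rceil$ is large enough by itself.
The sub-Gaussian assumption bounds the expectation of each term directly, and what remains is the series $\sum_j j^{-2}$.
This has two consequences.
First, one short lemma accounts for all estimation errors, on both the best arm and the suboptimal arm, and it proves the main theorem without the extra logarithm (Section~\ref{sec:ms}).
Second, MS$^+$ needs no probabilistic analysis of its own (Section~\ref{sec:msp}).
Table~\ref{tab} compares the analyses.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
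\toprule
 & Control of estimation errors & Lower-order term & Minimax ratio\\
\midrule
MS, Bian and Jun & tail bounds, peeling, two-part series & $\Delta^{-1}\ln(1/\Delta)$ & $\sqrt{\ln T}$\\
MS$^+$, Bian and Jun & tail bounds, peeling, three-part series & $\Delta^{-1}\ln\ln(T\Delta^2)$ & $\sqrt{\ln K}$\\
\midrule
MS, \textbf{this work} & Lemma~\ref{lem} & $\Delta^{-1}$ & $\sqrt{\ln K}$\\
\bottomrule
\end{tabular}
\caption{Analyses for sub-Gaussian rewards. The lower-order term is shown up to constants for one arm with a small gap $\Delta$, with $\sigma=1$, $T$ large, and the parameter $c$ of Theorem~\ref{thm:old} fixed.}
\label{tab}
\end{table}

\section{PRELIMINARIES}
\label{sec:prelim}

\textbf{Notations.}
Let arm $1$ have the largest mean, and put $\Delta_a:=\mu_1-\mu_a$.
Let $N_{t,a}$ count the pulls of arm $a$ in rounds $1,\dots,t$, so that $\EE\Reg_T=\sum_a\Delta_a\EE N_{T,a}$.
As usual, we draw an infinite i.i.d.\ sequence from each $\nu_a$ in advance and reveal its $k$-th entry at the $k$-th pull of arm $a$.
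The mean of its first $k$ entries is $\hmu_{a,(k)}$.
For $t\ge K$, set
\[
  \hmu_{t,a}:=\hmu_{a,(N_{t,a})},\qquad
  \hmu_{t,\max}:=\max_b\hmu_{t,b},\qquad
  \hDelta_{t,a}:=\hmu_{t,\max}-\hmu_{t,a}.
\]
We write $x\vee y:=\max\{x,y\}$ and $\ln_+x:=\ln(1\vee x)$.

\medskip\noindent
\textbf{Regret optimality.}
An algorithm is \emph{asymptotically optimal} if $\limsup_T\EE\Reg_T/\ln T\le\sum_{a:\Delta_a>0}2\sigma^2/\Delta_a$, which matches the lower bound for Gaussian rewards.
It is \emph{sub-UCB} if $\EE\Reg_T=O\big(\sum_{a:\Delta_a>0}(\Delta_a+\sigma^2\ln(T)/\Delta_a)\big)$ for $T\ge2$.
It has \emph{minimax ratio} $\rho$ if $\EE\Reg_T=O(\rho\sigma\sqrt{KT}+\sum_a\Delta_a)$, where the last sum is the cost of trying every arm once.
Throughout, $O(\cdot)$ hides absolute constants.

\section{RELATED WORK}

MS is the Gaussian form of the minimum empirical divergence (MED) rule of \citet{ht11}.
The closest work is \citet{bj22}, and we keep their reduction to estimation errors.
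The cases behind our inequality~\eqref{eq:key} are theirs, as are, up to small changes, our parameters $\eps$ and $u$.
The idea of charging pulls of a suboptimal arm to pulls of the best arm goes back to the analysis of Thompson sampling by \citet{ag13}.
Our contribution is the way the errors are bounded, which takes up most of the original proof.
Summing exponentials $e^{\lambda z-\lambda^2/2}$ over $\lambda$ is the classical method of mixtures \citep{rs70,dkl04}.
We use it with the counting measure on the positive integers, at a fixed sample size, so no martingale theory is involved.

Several later papers treat other reward models.
\citet{qjz23} analyze a Kullback--Leibler version of MS for bounded rewards.
They split the underestimation term further, integrate tail bounds, and use a time-uniform concentration inequality.
Their lower-order term still has a logarithm.
They also remark that their technique gives the minimax ratio $\sqrt{\ln K}$ for unmodified MS, so that rate is not new here.
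\citet{qjz25} treat exponential families, with $N_a-1$ in place of $N_a$ in their main algorithm.
\citet{bsh23} prove asymptotic optimality of MED for many models through a general theorem with an $o(\ln T)$ remainder.

The near-cancellation disappears if the algorithm is made to explore more.
\citet{bou20} analyze the same rule for bounded rewards, under the name SoftElim, with the exponent divided by $8$.
\citet{wang26} proves a finite-time bound for a related rule with an inflated variance.
These bounds do not have the sharp leading constant.

\section{MAILLARD SAMPLING}
\label{sec:ms}

MS pulls arm $t$ in each round $t\le K$.
In each round $t>K$, it draws $I_t$ from the distribution
\[
  p_{t,a}=\frac{w_{t,a}}{\sum_b w_{t,b}},\qquad
  w_{t,a}=\exp\Big(-\frac{N_{t-1,a}\hDelta_{t-1,a}^2}{2\sigma^2}\Big).
\]
For $c>0$ and $\Delta_a>0$, write
\[
  H_a:=\frac{(1+c)^2\sigma^2}{c^2\Delta_a^2}.
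\]

\begin{thm}[{\citealp[Theorem 2]{bj22}}]
\label{thm:old}
For all $T\ge1$ and $c>0$, the regret of MS obeys
\[
  \EE\Reg_T\le\sum_{a:\Delta_a>0}\bigg(\frac{2\sigma^2(1+c)^2}{\Delta_a}\ln_+\frac{T\Delta_a^2}{\sigma^2}
  +O\big(\Delta_a\vee\Delta_aH_a\ln H_a\big)\bigg).
\]
\end{thm}

The original statement has $\ln$ in place of $\ln_+$.
The two differ only if $T\Delta_a^2<\sigma^2$.
Appendix~\ref{app:log} shows that the untruncated form then fails as $c\to\infty$, and that it follows from our bound on every bounded range of $c$.

We prove the following stronger statement.

\begin{thm}
\label{thm:ms}
For all $T\ge1$ and $c>0$, the regret of MS obeys
\[
  \EE\Reg_T\le\sum_{a:\Delta_a>0}\bigg(\frac{2\sigma^2(1+c)^2}{\Delta_a}\ln_+\frac{T\Delta_a^2}{\sigma^2}
  +\Delta_a+49\,\Delta_aH_a\bigg).
\]
\end{thm}

Theorem~\ref{thm:old} follows because $H\le1+H\ln H$ for every $H>0$.
Theorem~\ref{thm:ms} also gives all three guarantees of Section~\ref{sec:prelim}, by the routine deductions in Appendix~\ref{app:cor}.

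\begin{cor}
\label{cor}
MS is asymptotically optimal, is sub-UCB, and has minimax ratio $\sqrt{\ln K}$.
\end{cor}

\subsection{Proof of Theorem~\ref{thm:ms}}
\label{sec:proof}

Let $f(z):=\one\{z>0\}\,e^{z^2/2}$.

\begin{lem}
\label{lem}
If $\EE e^{\lambda Z_k}\le e^{\lambda^2/2}$ for all $k\ge1$ and $\lambda>0$, then for every $\eps>0$,
\[
  \sum_{k\ge1}\EE f\big(Z_k-\eps\sqrt k\big)\le\frac{6}{\eps^2}.
\]
\end{lem}

\begin{proof}
For $z>0$, the integer $j=\lceil z\rceil\ge1$ satisfies $(z-j)^2\le1$, that is, $z^2/2\le1/2+jz-j^2/2$.
Hence $f(z)\le\sqrt e\sum_{j\ge1}e^{jz-j^2/2}$ for all real $z$.
Since $\EE e^{jZ_k-j^2/2}\le1$,
\[
  \sum_{k\ge1}\EE f\big(Z_k-\eps\sqrt k\big)
  \le\sqrt e\sum_{j\ge1}\sum_{k\ge1}e^{-j\eps\sqrt k}
  \le\sqrt e\sum_{j\ge1}\int_0^\infty e^{-j\eps\sqrt s}\,ds
  =\sqrt e\sum_{j\ge1}\frac{2}{j^2\eps^2}
  \le\frac6{\eps^2}.\qedhere
\]
\end{proof}

By rescaling the rewards, we may take $\sigma=1$.
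Fix an arm $a$ with $\Delta:=\Delta_a>0$, and set
\[
  \eps:=\frac{c\Delta}{2(1+c)},\qquad
  \delta:=\Delta-2\eps=\frac{\Delta}{1+c},\qquad
  u:=\frac{2\ln_+(T\Delta^2)}{\delta^2}.
\]
We measure the overestimation of arm $a$ and the underestimation of arm $1$ by
\[
  U_k:=f\big(\sqrt k\,(\hmu_{a,(k)}-\mu_a-\eps)\big),\qquad
  V_k:=f\big(\sqrt k\,(\mu_1-\hmu_{1,(k)}-\eps)\big).
\]
By independence, $\pm\sqrt k\,(\hmu_{b,(k)}-\mu_b)$ is $1$-sub-Gaussian for every arm $b$.
Lemma~\ref{lem} therefore bounds both $\sum_k\EE U_k$ and $\sum_k\EE V_k$ by $6/\eps^2$.

Consider a round $t>K$, and drop the time indices ($t$ on $p$ and $w$, and $t-1$ elsewhere).
We claim that
\begin{equation}
\label{eq:key}
  p_a\;\le\;e^{-u\delta^2/2}\;+\;p_a\big(\one\{N_a<u\}+U_{N_a}\big)\;+\;p_1V_{N_1}.
\end{equation}
We may assume that $N_a\ge u$ and $\hmu_a\le\mu_a+\eps$, since otherwise the middle term is at least $p_a$.
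The largest weight equals $1$, so $p_a\le w_a$ and $p_a=p_1w_a/w_1\le p_1/w_1$.
\begin{itemize}
\item If $\hmu_{\max}\ge\mu_1-\eps$, then $\hDelta_a\ge\delta$, so $p_a\le w_a\le e^{-u\delta^2/2}$.
\item If $\hmu_{\max}<\mu_1-\eps$, then $0\le\hDelta_1<\mu_1-\hmu_1-\eps$, so $p_a\le p_1/w_1\le p_1V_{N_1}$.
\end{itemize}
This proves~\eqref{eq:key}.

It remains to sum over the rounds.
For any arm $b$ and any nonnegative function $G_k$ of $(k,\hmu_{b,(k)})$,
\begin{equation}
\label{eq:sum}
  \EE\sum_{t=K+1}^Tp_{t,b}\,G_{N_{t-1,b}}
  =\EE\sum_{t=K+1}^T\one\{I_t=b\}\,G_{N_{t-1,b}}
  \le\sum_{k\ge1}\EE G_k,
\end{equation}
because $G_{N_{t-1,b}}$ is determined by the first $t-1$ rounds, and $N_{t-1,b}$ takes a different value at each pull of $b$.
We apply \eqref{eq:sum} to the last two terms of~\eqref{eq:key} and add the initial pull:
\[
  \EE N_{T,a}\le1+Te^{-u\delta^2/2}+u+\frac{12}{\eps^2}
  \le1+\frac1{\Delta^2}+u+48H_a
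  \le u+1+49H_a.
\]
Multiplying by $\Delta_a$ and summing over $a$ proves the theorem.\qed

\subsection{Why the Logarithm Disappears}

Lemma~\ref{lem} cannot be deduced from the tail bound $\PP(Z_k>z)\le e^{-z^2/2}$ alone.
Indeed, if $\PP(R>z)=e^{-z^2/2}$ for all $z\ge0$, then for $s>0$,
\[
  \EE f(R-s)=\int_0^\infty(s+y)\,e^{-sy-s^2/2}\,dy=e^{-s^2/2}\big(1+s^{-2}\big).
\]
For $\eps<1$, taking $s=\eps\sqrt k$ and summing over $k\le\eps^{-2}$ gives at least $e^{-1/2}\eps^{-2}\ln(\eps^{-2})$.
This is the logarithm in Theorem~\ref{thm:old}, so a finer peeling would not remove it.
(A similar harmonic sum appears for Gaussian Thompson sampling in \citealp{jin21}.)
Our proof avoids the loss by using the moment generating function without first converting it to a tail bound.

\section{MAILLARD SAMPLING PLUS (MS$^+$)}
\label{sec:msp}

The algorithm MS$^+$ of \citet{bj22} has parameters $B\ge1$, $C\in[0,1]$ and $D\in(0,1]$.
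It runs like MS with the weights
\[
  w_{t,a}=
  \begin{cases}
    B\big(1+C\ln(1+\ln(t/N_{t-1,a}))\big)&\text{if }\hDelta_{t-1,a}=0,\\[2pt]
    g\big(N_{t-1,a}\hDelta_{t-1,a}^2/(2\sigma^2)\big)&\text{otherwise,}
  \end{cases}
  \qquad g(y):=(1+Dy)e^{-y}.
\]
Only two coefficients in~\eqref{eq:key} change.

\begin{thm}
\label{thm:msp}
Let $x_a:=e\vee\frac{T\Delta_a^2}{2\sigma^2}$ and $W_a:=B(1+C\ln(1+\ln x_a))$.
For all $T\ge1$ and $c>0$, the regret of MS$^+$ obeys
\[
  \EE\Reg_T\le\sum_{a:\Delta_a>0}\bigg(\frac{2\sigma^2(1+c)^2}{\Delta_a}\ln\big(x_a(1+\ln(1+x_a))\big)
  +\Delta_a+52\,W_a\Delta_aH_a\bigg).
\]
\end{thm}

\begin{proof}
Keep the notation of Section~\ref{sec:proof}, but take $u:=2\ell/\delta^2$ with $\ell:=\ln(x_a(1+\ln(1+x_a)))$.
Then $1\le\ell\le2\ln(1+x_a)$ and $T/u\le T\Delta^2/2\le x_a$.
On $[0,\infty)$, the function $g$ is decreasing and $e^{-y}\le g(y)\le1$.
An empirically best arm has weight at least $1$.
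Thus $p_a\le w_a$ and $w_1\ge e^{-N_1\hDelta_1^2/2}$.

As before, suppose that $N_a\ge u$ and $\hmu_a\le\mu_a+\eps$.
Then $t/N_a\le x_a$, so $w_a\le W_a$.
If $\hmu_{\max}\ge\mu_1-\eps$, then $\hDelta_a\ge\delta>0$, and $p_a\le g(\ell)\le(1+\ell)e^{-\ell}\le2/x_a$.
Otherwise, $p_a=p_1w_a/w_1\le W_a\,p_1V_{N_1}$.
So in every round $t>K$,
\[
  p_a\le\frac2{x_a}+p_a\big(\one\{N_a<u\}+U_{N_a}\big)+W_a\,p_1V_{N_1}.
\]
By \eqref{eq:sum} and Lemma~\ref{lem}, $\EE N_{T,a}\le1+4/\Delta^2+u+6(1+W_a)/\eps^2\le u+1+52\,W_aH_a$.
\end{proof}

Since $W_a=O(B\ln(1+\ln x_a))$, this recovers Theorem~4 of \citet{bj22}, whose proof likewise takes $T\Delta_a^2/(2\sigma^2)\ge e$.
Their lower-order term hides a factor $1/D$.
Ours does not depend on $D$, and the proof remains valid for $D=0$.

\section{CONCLUSION}

The regret bounds of MS and MS$^+$ follow from one per-round inequality and one estimate obtained by rounding.
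The extra logarithm in the original bound for MS comes from the use of tail bounds, and the algorithm need not be changed to remove it.
The rounding step approximates the parabola $z^2/2$ by its tangents of integer slope.
It is natural to ask whether a suitable family of tangents to the Kullback--Leibler divergence would shorten the analyses for bounded rewards and exponential families in the same way.

\appendix
\section{Consequences of Theorem~\ref{thm:ms}}

\subsection{Proof of Corollary~\ref{cor}}
\label{app:cor}

For asymptotic optimality, divide the bound of Theorem~\ref{thm:ms} by $\ln T$, let $T\to\infty$, and then let $c\to0$.

For the other two claims, take $c=1$.
The per-arm bound of Section~\ref{sec:proof} becomes
\begin{equation}
\label{eq:arm}
  \Delta_a\EE N_{T,a}\le\Delta_a+\frac{\sigma^2}{\Delta_a}\Big(8\ln_+\frac{T\Delta_a^2}{\sigma^2}+196\Big).
\end{equation}
The sub-UCB property follows from $\ln_+(T\Delta_a^2/\sigma^2)\le\ln T+\Delta_a^2/\sigma^2$.

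Finally, let $\eta:=\sigma\sqrt{K\ln(K)/T}$.
The arms with $\Delta_a\le\eta$ contribute at most $T\eta$ to the regret in total.
If $\Delta_a=r\eta$ with $r>1$, then $\ln_+(T\Delta_a^2/\sigma^2)\le2\ln K+2\ln r$.
As $\ln r\le r$, the right side of \eqref{eq:arm} is then at most $\Delta_a+\sigma^2(16\ln K+212)/\eta$.
Therefore
\[
  \EE\Reg_T\le T\eta+\frac{K\sigma^2(16\ln K+212)}{\eta}+\sum_a\Delta_a
  =O\big(\sigma\sqrt{KT\ln K}\big)+\sum_a\Delta_a.
\]

\subsection{The Truncation in Theorem~\ref{thm:old}}
\label{app:log}

Let $K=2$ and $0<T\Delta_2^2<\sigma^2$.
With $\ln$ in place of $\ln_+$, the leading term of Theorem~\ref{thm:old} tends to $-\infty$ as $c\to\infty$, while $H_2$ stays bounded.
Regret is nonnegative, so the untruncated form cannot hold for all $c$ with an absolute constant.

On any bounded range $c\le c_0$, it does follow from Theorem~\ref{thm:ms} for all $T\ge1$.
Since $\sigma^2/(T\Delta_a^2)\le H_a$, the truncated and untruncated leading terms for arm $a$ differ by
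\[
  2c^2\Delta_aH_a\ln_+\frac{\sigma^2}{T\Delta_a^2}\le2c_0^2\,\Delta_aH_a\ln_+H_a.
\]
This is absorbed by the term $O(\Delta_a\vee\Delta_aH_a\ln H_a)$, whose constant increases by at most $2c_0^2$.

\end{document}
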